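# Sharp Stepsize Conditions for Decentralized Temporal-Difference Learning under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation by a network of agents that share one Markov trajectory, hold private rewards, and run decentralized TD(0) with linear function approximation. Sun, Wang, Giannakis, Yang and Yang showed that this algorithm converges linearly to a neighborhood of the optimum for a sufficiently small constant stepsize $\alpha$. Standard projection-free guarantees require $\alpha\lesssim\lambda/\tau$, where $\lambda$ is the curvature of the mean dynamics and $\tau$ is the mixing time. We prove a finite-sample bound for the unmodified algorithm whenever
$$\alpha^2\lesssim 1-\gamma+\frac{\lambda}{1+\alpha^2\tau^2},$$
where $\gamma$ is the discount factor. Divergence examples show that this condition is optimal, up to absolute constants, jointly in $\gamma$, $\lambda$ and $\tau$. For reversible chains we relax it to $\alpha^3\lesssim1-\gamma+\lambda/(1+\alpha\tau)$, which is optimal when $\lambda$ is of constant order. For well-conditioned problems with long horizons, the stability threshold is therefore $\tau^{-1/2}$ in general and $\tau^{-1/4}$ under reversibility.

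## 1 INTRODUCTION

Temporal-difference (TD) learning [1] estimates the value function of a policy from observed transitions. In large state spaces it is usually paired with linear function approximation, for which asymptotic convergence is classical [2]. In cooperative multi-agent reinforcement learning, each agent sees only its own reward and combines its TD update with the estimates of its neighbors. The stepsize governs how quickly the agents forget their initialization, so it matters how large it can safely be.

Early finite-sample analyses controlled the iterates by projection, both for a single agent [3] and for networks [4]. Srikant and Ying [5] dispensed with the projection for a single agent, and Sun et al. [6] did so for decentralized TD(0). The main result of [6] (Theorem 3 and Proposition 2 there) uses a Lyapunov function spanning at least on the order of $\tau/\lambda$ iterates. Its stepsize is at most of order $\lambda^2/\tau$, and its constants are exponential in the length of that window. Later decentralized work added gradient tracking [7] and treated directed networks [8], the latter with a projection under Markovian sampling.

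For constant stepsizes, Mitra [9] obtained a neighborhood of order $\alpha\tau/\lambda$ for $\alpha\lesssim\lambda/\tau$, up to logarithms and with a standard lower bound in place of $\lambda$. The instance-dependent analysis of [10] also needs a stepsize inversely proportional to $\tau$. Instance-independent stepsizes are available with i.i.d. samples, or after most Markovian samples are discarded [11]. Recent projection-free results avoid knowledge of the curvature by using decaying or horizon-dependent schedules [12, 13, 14]. To our knowledge, these works leave open how the largest stable constant stepsize depends on curvature and mixing.

This paper determines that dependence. Our contributions are the following.

- **c1)** For every ergodic chain, we prove linear convergence of all agents to an explicit neighborhood, for stepsizes up to order
$$\max\big\{(1-\gamma)^{1/2},\ \min\{\lambda^{1/2},\ \lambda^{1/4}\tau^{-1/2}\}\big\}.\tag{1}$$
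The bound is polynomial in the problem parameters, and the stepsize need not shrink as the second eigenvalue of the network approaches one.
- **c2)** For reversible chains, we extend the range to order $\max\{(1-\gamma)^{1/3},\min\{\lambda^{1/3},(\lambda/\tau)^{1/4}\}\}$.
- **c3)** We construct on-policy examples with two features that diverge. They match (1) in all three parameters, and they match c2) in $\gamma$ and $\tau$.

Several ingredients come from earlier work. Potential-function analysis of TD along individual sequences goes back to Schapire and Warmuth [15], and the elementary first term of (1) is in that spirit. The dissipation in our proofs is a per-transition version of the Dirichlet form used in [16, 17]. The Poisson-equation corrector is standard [18]. Lemma 2 is a Markovian relative of persistence-of-excitation estimates for adaptive filters [19].

**Notation.** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

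## 2 DECENTRALIZED REINFORCEMENT LEARNING

Fixed policies induce a Markov chain $(s_k)$ on a finite set $\mathcal S$, with transition matrix $P$ and an arbitrary initial law. The discount factor is $\gamma\in[0,1)$. Values are approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^p$.

**Assumption 1.** *The chain is irreducible and aperiodic. The features satisfy $\|\phi(s)\|\le1$ and span $\mathbb R^p$.*

Let $\pi$ be the stationary law, and let $\mathbb E_\pi$ denote expectation over a stationary transition $(s,s')$. The mixing time $\tau$ is the least integer $k\ge1$ with $\max_s\|P^k(s,\cdot)-\pi\|_{\rm TV}\le1/4$. By [20, Sec. 4.5],
$$\sum_z|P^k(s,z)-\pi(z)|\le2^{1-\lfloor k/\tau\rfloor}.\tag{2}$$

### 2.1 Centralized Temporal Difference Learning

For a transition $(s,s')$, write
$$\phi=\phi(s),\quad\phi'=\phi(s'),\quad h=\gamma\phi'-\phi,\quad t=\phi^\top\phi',\quad H=\phi h^\top.$$
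On receiving reward $r$, TD(0) replaces $\theta$ by $\theta+\alpha(H\theta+r\phi)$. Put $\bar H=\mathbb E_\pi H$. The *curvature* $\lambda$ is the smallest eigenvalue of $-(\bar H+\bar H^\top)/2$.

For $x\in\mathbb R^p$, set $u=\phi^\top x$, $w=\phi'^\top x$ and $\delta=h^\top x=\gamma w-u$. Define a symmetric matrix $\Lambda=\Lambda(s,s')$ through
$$
\begin{aligned}
q(x)=x^\top\Lambda x&=u^2+w^2-2\gamma uw\\
&=\delta^2+(1-\gamma^2)w^2=\gamma(w-u)^2+(1-\gamma)(u^2+w^2).
\end{aligned}\tag{3}
$$
These identities give
$$\delta^2\le q,\qquad(w-u)^2\le2q,\qquad(1-\gamma)(u^2+w^2)\le q,\qquad0\preceq\Lambda\preceq4I.\tag{4}$$
Stationarity gives $\mathbb E_\pi\Lambda=-(\bar H+\bar H^\top)\succeq2\lambda I$. In particular, $0<\lambda\le2$.

### 2.2 Decentralized Temporal Difference Learning

Agent $m\in\{1,\dots,M\}$ observes the transition and a private reward $r_m(k)=R_m(s_k,s_{k+1})\in[0,r_{\max}]$. With $H_k=H(s_k,s_{k+1})$ and deterministic initial estimates, the algorithm of [6] is
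$$\theta_m(k+1)=\sum_{m'}W_{mm'}\theta_{m'}(k)+\alpha\big[H_k\theta_m(k)+r_m(k)\phi(s_k)\big].\tag{5}$$

**Assumption 2.** *The matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_M>-1$. We write $\rho=\max_{i\ge2}|\mu_i|$.*

Let $\bar\theta(k)$ and $\bar R$ be the averages of the estimates and of the reward functions. The optimum $\theta^*$ solves $\bar H\theta^*+\mathbb E_\pi[\bar R\phi]=0$. Let $d(s,s')=\bar R(s,s')+h^\top\theta^*$ be its TD error, and put $\varepsilon_k=d(s_k,s_{k+1})\phi(s_k)$.

Following [6], we split (5) into an average system and a difference system. Let $x_k=\bar\theta(k)-\theta^*$, let $\Theta(k)$ have rows $\theta_m(k)^\top$, let $r(k)=(r_m(k))_m$, and put $\Delta=I-\mathbf 1\mathbf 1^\top/M$. Then
$$x_{k+1}=(I+\alpha H_k)x_k+\alpha\varepsilon_k,\tag{6}$$
$$\Delta\Theta(k+1)=W\Delta\Theta(k)+\alpha\Delta\Theta(k)H_k^\top+\alpha\Delta r(k)\phi(s_k)^\top.\tag{7}$$

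The noise $\varepsilon_k$ has stationary mean zero. Hence $\psi(s)=\sum_{k\ge0}\mathbb E[\varepsilon_k\mid s_0=s]$ converges and solves the Poisson equation
$$\psi(s)-(P\psi)(s)=\mathbb E[\varepsilon_0\mid s_0=s].\tag{8}$$
We measure the noise by
$$\sigma=\max_{P(s,s')>0}|d(s,s')|,\qquad\Psi=\max_s\|\psi(s)\|,\qquad\nu^2=\sigma(\sigma+4\Psi).$$
We have $\sigma\le r_{\max}+2\|\theta^*\|$, and (2) gives $\Psi\le4\tau\sigma$. If the features represent the value function exactly, the Bellman equation gives $\Psi=0$.

## 3 NON-ASYMPTOTIC PERFORMANCE GUARANTEES

Put
$$\chi=1+\alpha^2\tau^2,\qquad\Gamma=1-\gamma+\lambda/\chi,$$
and let $c_0$ be a sufficiently small absolute constant. We use two stepsize conditions:
$$\alpha^2\le c_0\Gamma,\tag{G}$$
$$P\text{ is reversible}\quad\text{and}\quad\alpha^3\le c_0\Big(1-\gamma+\frac{\lambda}{1+\alpha\tau}\Big).\tag{R}$$
Each remains true when $\alpha$ decreases. We take $c_0\le1/1600$, so each implies $\alpha\le1/8$. Set $K=1$ when (G) is used and $K=(p/\min_s\pi(s))^{1/2}$ when (R) is used.

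We begin with consensus. The proof is in Appendix A.

**Theorem 1.** *Suppose that $\alpha\le(1+\mu_M)/4$ and that the stepsize $2\alpha$ satisfies (G) or (R). Then, for all $k\ge0$,*
$$\mathbb E\|\Delta\Theta(k)\|_F^2\le CK\Big[\Big(\frac{1+\rho}2\Big)^{2k}\|\Delta\Theta(0)\|_F^2+\frac{\alpha^2Mr_{\max}^2}{(1-\rho)^2}\Big].\tag{9}$$

The network condition is automatic when $W\succeq0$, whereas the argument in [6] needs $\alpha\le(1-\rho)/4$. We turn to the average system, for which only double stochasticity of $W$ is needed.

### 3.1 The General Markovian Setting

We use the state-dependent Lyapunov function
$$V_k=\|x_k\|^2-\alpha\big(\phi(s_k)^\top x_k\big)^2+2\alpha\psi(s_k)^\top x_k.$$
The middle term exploits the fact that each transition starts where the previous one ended. Write $q_k=x_k^\top\Lambda(s_k,s_{k+1})x_k$, and define
$$\kappa=\frac{c_0\alpha\lambda}{\chi},\qquad\mathcal N=\alpha^2\nu^2+24\alpha^3\Psi^2+\frac{2\alpha^3\sigma^2}{c_0\Gamma}.$$
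Since $\alpha\tau/\chi\le1/2$, we have $\kappa\tau\le c_0\le1/2$.

**Lemma 1.** *Under (G),*
$$\mathbb E[V_{k+1}-V_k]\le-\frac\alpha2\mathbb Eq_k+25\kappa\,\mathbb E\|x_k\|^2+\mathcal N.$$

The proof is in Appendix B. To use the lemma, we must show that $q_k$ controls $\|x_k\|^2$. When $\alpha\tau\gg1$, the iterate may move far before the chain mixes, so it cannot be treated as independent of the state. However, apart from noise, it can move only by accumulating $q_k$. The next lemma makes this precise.

Fix a horizon $n\ge1$. Let $\omega_k=(1-\kappa)^{n-1-k}$ for $0\le k<n$, and $\omega_k=0$ otherwise. Write $\langle f_k\rangle=\sum_k\omega_k\mathbb Ef_k$, and put
$$\mathcal B=\mathbb E\|x_n\|^2+(1-\kappa)^n\|x_0\|^2+\kappa\langle\|x_k\|^2\rangle.$$

**Lemma 2.** *There is an absolute constant $C_1$, independent of $c_0$, such that*
$$\lambda\langle\|x_k\|^2\rangle\le C_1\big(\chi\langle q_k\rangle+\alpha^2\tau\nu^2/\kappa+\tau\mathcal B\big).$$

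The proof is in Appendix C. The two lemmas yield our main result, proved in Appendix D.

**Theorem 2.** *Under (G), for every initial law and every $k\ge0$,*
$$\mathbb E\|\bar\theta(k)-\theta^*\|^2\le9\Big(1-\frac{c_0\alpha\lambda}{1+\alpha^2\tau^2}\Big)^k\|\bar\theta(0)-\theta^*\|^2+\frac{C\chi}{\lambda}\Big(\alpha\nu^2+\alpha^2\Psi^2+\frac{\alpha^2\sigma^2}{\Gamma}\Big).\tag{10}$$

**Remark 1.** In the previously studied range $\alpha\le c\lambda/\tau$, the bound is at most $9(1-c\alpha\lambda)^k\|x_0\|^2+C\alpha\tau\sigma^2/\lambda$. It thus recovers the guarantee of [9], with no burn-in and no factor $\log(1/\alpha)$.

**Remark 2.** The larger stepsizes can still give a small error. If the value function is representable and $\lambda$ is of constant order, the last term of (10) is $o(\sigma^2)$ whenever $\alpha=o(\tau^{-2/3})$, uniformly in $\gamma$.

### 3.2 The Reversible Setting

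In a reversible chain, a transition and its reversal have the same stationary probability. Pairing them cancels the leading destabilizing term. Define
$$G=I-\alpha\phi\phi^\top,\quad G'=I-\alpha\phi'\phi'^\top,\quad U=I+\alpha H,\quad N=G'^{1/2}UG^{-1/2}.$$
Let $U'$ and $N'$ be the corresponding matrices for the reversed transition $(s',s)$. Put $\ell=\alpha\lambda/(1+\alpha\tau)$.

**Lemma 3.** *Under (R), for every pair $(s,s')$, every $x\in\mathbb R^p$ and $y=G^{1/2}x$,*
$$y^\top(N^\top N+N'N'^\top)y\le2\|y\|^2-\alpha q(x)+Cc_0\ell\|y\|^2,\tag{11}$$
$$\|(N^\top N-I)y\|^2\le C\big(\alpha q(x)+c_0\ell\|y\|^2\big),\tag{12}$$
*where $C$ is independent of $c_0$.*

The proof is in Appendix E. In Appendix F, we use the lemma to bound the numerical radius of the operator that propagates second moments. This gives the next theorem.

**Theorem 3.** *Under (R), for every initial law and every $k\ge0$,*
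$$\mathbb E\|\bar\theta(k)-\theta^*\|^2\le CK\Big[\Big(1-\frac{c\alpha\lambda}{1+\alpha\tau}\Big)^k\|\bar\theta(0)-\theta^*\|^2+\frac{(1+\alpha\tau)^2\sigma^2}{\lambda^2}\Big].\tag{13}$$

The purpose of Theorem 3 is its stepsize range and its rate. Its neighborhood is crude, and Theorem 2 remains available when (G) holds.

Since $\|\theta_m(k)-\theta^*\|^2\le2\|\Delta\Theta(k)\|_F^2+2\|x_k\|^2$, we obtain a guarantee for each agent.

**Proposition 1.** *Under the hypotheses of Theorem 1, for every $m$ and $k$, the error $\mathbb E\|\theta_m(k)-\theta^*\|^2$ is at most twice the sum of the right-hand sides of (9) and (10) in case (G). The same holds with (13) in place of (10) in case (R).*

## 4 DIVERGENCE EXAMPLES

The following theorem, proved in Appendix G, shows that the stepsize conditions are sharp.

**Theorem 4.** *There is an absolute constant $C_*$ such that the following holds for all $\alpha\in(0,1]$, $\gamma\in[0,1)$ and $\tau_0\ge C_*$. Both instances below satisfy Assumption 1 and have discount $\gamma$, two features and zero rewards.*

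*(a) Suppose that $0<\lambda_0\le1/C_*$ and*
$$\alpha^2\ge C_*\Big(1-\gamma+\frac{\lambda_0}{1+\alpha^2\tau_0^2}\Big).$$
*Then there is an instance with $\lambda\ge\lambda_0$ and $\tau\le\tau_0$ on which, from some initial condition, $\|\bar\theta(k)\|$ grows exponentially along every sample path.*

*(b) Suppose that $\alpha^3\ge C_*(1-\gamma)$ and $\alpha^4\tau_0\ge C_*$. Then there is a reversible instance with $\lambda\ge1/C_*$ and $\tau\le\tau_0$ on which, from some initial condition, $\mathbb E\|\bar\theta(k)\|$ grows exponentially.*

These examples apply on every network, because (6) does not involve $W$. Part (a) shows that no condition on $(\gamma,\lambda,\tau)$ improves on (G) by more than a constant factor over the corresponding classes of instances. Part (b) does the same for (R) when $\lambda$ is of constant order.

## 5 CONCLUSIONS

We determined, up to absolute constants, the range of constant stepsizes for which decentralized TD(0) is mean-square stable on all problems with a given discount factor and given bounds on curvature and mixing time. Finite-sample bounds hold throughout that range, and reversibility strictly enlarges it. Our optimality claims concern the stepsize range. We have not shown that the neighborhoods are optimal, nor that (R) has the best dependence on small $\lambda$.

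---

# Supplementary Materials

## A Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not depend on this one. Expand (7) in an orthonormal eigenbasis of $W$. The component with eigenvalue $\mu=\mu_i$, $i\ge2$, is propagated by the matrices $\mu I+\alpha H_k$.

If $\mu<1/2$, the hypotheses give $\alpha\le(1-|\mu|)/4$. Hence $\|\mu I+\alpha H_k\|\le|\mu|+2\alpha\le(1+\rho)/2$.

If $\mu\ge1/2$, write $\mu I+\alpha H_k=\mu(I+(\alpha/\mu)H_k)$. The stepsize $\alpha/\mu\le2\alpha$ is admissible. Apply Theorem 2 or 3 with zero rewards, so that $\theta^*=0$ and $\sigma=\Psi=0$. From any state, a product of $j$ consecutive factors then maps a fixed vector $x$ to a vector with second moment at most $CK\mu^{2j}\|x\|^2$.

Summing over components, the $j$-step homogeneous evolution of (7) multiplies the root-mean-square Frobenius norm by at most $C\sqrt K((1+\rho)/2)^j$. By the Markov property, this holds conditionally on the past. Each forcing term has norm at most $\alpha\sqrt Mr_{\max}$. Minkowski's inequality and a geometric sum give (9). ∎

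## B Proof of Lemma 1

Use the notation of Section 2.1 with $x=x_k$ and $(s,s')=(s_k,s_{k+1})$. With $D=\delta+d$, the next iterate is $x'=x+\alpha D\phi$, and $\phi'^\top x'=w+\alpha tD$. Since $2\delta u+u^2-w^2=-q$, expansion gives
$$x'^\top G'x'-x^\top Gx=-\alpha q+2\alpha du+\alpha^2D^2\|\phi\|^2-2\alpha^2tDw-\alpha^3t^2D^2.\tag{14}$$
The last term of $V_k$ changes by
$$2\alpha(\psi(s')-\psi(s))^\top x+2\alpha^2D\,\phi^\top\psi(s').$$
By (8), the first summand cancels $2\alpha du$ in conditional expectation. Therefore
$$\mathbb E[V_{k+1}-V_k]\le\mathbb E\Big[-\alpha q+\alpha^2\big(\delta^2+\nu^2+2|\delta|(\sigma+\Psi+|w|)+2\sigma|w|\big)\Big].$$
We have $\alpha^2\delta^2\le\alpha q/8$, and Young's inequality gives
$$2\alpha^2|\delta|(\sigma+\Psi+|w|)\le\frac{\alpha q}8+24\alpha^3(\sigma^2+\Psi^2+w^2),\qquad2\alpha^2\sigma|w|\le c_0\alpha\Gamma w^2+\frac{\alpha^3\sigma^2}{c_0\Gamma}.$$
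By (G) and (4), the terms in $w^2$ total at most
$$25c_0\alpha\Gamma w^2\le25c_0\alpha q+25\kappa\|x\|^2.$$
Finally, $25c_0\le1/4$, and $24\le1/(c_0\Gamma)$ because $\Gamma\le3$. Collecting terms proves the lemma. ∎

## C Proof of Lemma 2

No constant in this proof depends on $c_0$. We use only $\sum_k\omega_k\le1/\kappa$ and $(1-\kappa)^\tau\ge1-\kappa\tau\ge1/2$. Freeze the iterates at the horizon by setting $\hat x_k=x_{\min(k,n)}$, and define
$$b_1^2=\langle\|\hat x_{k+\tau}-x_k\|^2\rangle,\qquad b_2^2=\sum_{k\ge0}|\omega_{k-\tau}-\omega_k|\,\mathbb E\|\hat x_k\|^2.$$

**1) Displacement and boundary terms.** For $j<j'$, the conditional expectation of $\sum_{j<l<j'}\varepsilon_l$ given $s_0,\dots,s_{j+1}$ is $(\psi-P^{j'-j-1}\psi)(s_{j+1})$. Its norm is at most $2\Psi$. Expanding the square shows that a sum of $i$ consecutive noise vectors has second moment at most $i(\sigma^2+4\sigma\Psi)=i\nu^2$. Since $\|H_jx_j\|^2\le q_j$, it follows that
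$$\mathbb E\|x_{k+i}-x_k\|^2\le2\alpha^2\tau\sum_{j=k}^{k+i-1}\mathbb Eq_j+2\alpha^2\tau\nu^2,\qquad0\le i\le\tau.\tag{15}$$
The weights increase on $\{0,\dots,n-1\}$, so $b_1^2\le2\alpha^2\tau^2\langle q_k\rangle+2\alpha^2\tau\nu^2/\kappa$.

We split the sum defining $b_2^2$ into three ranges.

- The indices $k\ge n$ contribute at most $\tau\mathbb E\|x_n\|^2$.
- The indices $\tau\le k<n$ contribute at most $\kappa\tau\langle\|x_k\|^2\rangle$.
- For $k<\min(\tau,n)$, the coefficient is $\omega_k$. It is at most $2(1-\kappa)^n$, and at most $2\omega_j$ for $0\le j<k$. By (15), these indices contribute at most $4\tau(1-\kappa)^n\|x_0\|^2+8\alpha^2\tau^2\langle q_k\rangle+4\alpha^2\tau\nu^2/\kappa$.

With $b=b_1+b_2$, we conclude that
$$b^2\le C\big(\alpha^2\tau^2\langle q_k\rangle+\alpha^2\tau\nu^2/\kappa+\tau\mathcal B\big).\tag{16}$$
Shifting the summation index also shows that, for any symmetric-matrix-valued function $F$ on $\mathcal S$,
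$$\big|\langle\hat x_{k+\tau}^\top F(s_{k+\tau})\hat x_{k+\tau}\rangle-\langle x_k^\top F(s_k)x_k\rangle\big|\le b_2^2\max_s\|F(s)\|.\tag{17}$$

**2) Dissipation at future states.** Define $\Sigma_0(s)=\sum_{s'}P(s,s')\Lambda(s,s')$, $\Sigma_j=P^{j\tau}\Sigma_0$ and $\Sigma_\infty=\mathbb E_\pi\Lambda$. All these matrices lie between $0$ and $4I$. Put
$$a_j=\langle x_k^\top\Sigma_j(s_k)x_k\rangle^{1/2}.$$
Then $a_0^2=\langle q_k\rangle$, $a_j\to a_\infty$, and $a_\infty^2\ge2\lambda\langle\|x_k\|^2\rangle$. The Markov property gives
$$a_{j+1}^2=\langle x_k^\top\Sigma_j(s_{k+\tau})x_k\rangle.\tag{18}$$
Replace $x_k$ by $\hat x_{k+\tau}$ in (18) using the triangle inequality, and then apply (17). This gives $a_{j+1}\le(a_j^2+4b_2^2)^{1/2}+2b_1$, and hence
$$a_j\le a_0+2jb.\tag{19}$$

**3) Summable increments.** Let $F_j=\Sigma_j-\Sigma_\infty$, so that $F_j(s)=\sum_z(P^{j\tau}(s,z)-\pi(z))\Sigma_0(z)$. By (2), $\|F_j(s)\|\le2^{3-j}$. Also $|y^\top\Sigma_0(z)x|\le2\|y\|(x^\top\Sigma_0(z)x)^{1/2}$. Cauchy–Schwarz in $z$ therefore gives
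$$|y^\top F_j(s)x|\le C2^{-j/2}\|y\|\big(x^\top\Sigma_j(s)x+x^\top\Sigma_\infty x\big)^{1/2}.\tag{20}$$
By (18),
$$a_{j+1}^2-a_j^2=\langle x_k^\top F_j(s_{k+\tau})x_k\rangle-\langle x_k^\top F_j(s_k)x_k\rangle.$$
In the first term, use $x^\top Fx=(x+y)^\top F(x+y)-2y^\top Fx-y^\top Fy$ with $y=\hat x_{k+\tau}-x_k$. Then (17), (18) and (20) yield
$$a_{j+1}^2-a_j^2\le C2^{-j}b^2+C2^{-j/2}b\,(a_{j+1}+a_\infty).$$
Summing over $j\ge0$ and using (19), we get $a_\infty^2\le a_0^2+Cb(a_0+b+a_\infty)$. Thus $a_\infty^2\le C(a_0^2+b^2)$, and (16) completes the proof. ∎

## D Proof of Theorem 2

Since $2\alpha|\psi(s)^\top x|\le\|x\|^2/4+4\alpha^2\Psi^2$ and $\alpha\le1/8$,
$$\tfrac12\|x_k\|^2-4\alpha^2\Psi^2\le V_k\le2\|x_k\|^2+4\alpha^2\Psi^2.$$
Summation by parts gives
$$\langle V_{k+1}-V_k\rangle=\mathbb EV_n-(1-\kappa)^n\mathbb EV_0-\kappa\langle V_k\rangle.$$
Combine these facts with Lemma 1, noting that $12\alpha^2\Psi^2\le\mathcal N/\kappa$ because $\kappa\le2\alpha$. We obtain
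$$\tfrac12\mathbb E\|x_n\|^2+\tfrac\alpha2\langle q_k\rangle\le2(1-\kappa)^n\|x_0\|^2+27\kappa\langle\|x_k\|^2\rangle+2\mathcal N/\kappa.\tag{21}$$
Multiplying Lemma 2 by $c_0\alpha/\chi$ and using $\alpha\tau\le\chi$ gives
$$\kappa\langle\|x_k\|^2\rangle\le c_0C_1\big(\alpha\langle q_k\rangle+\mathcal N/\kappa+\mathcal B\big).$$
Take $c_0\le1/(109C_1)$ and move the last term of $\mathcal B$ to the left. Then
$$27\kappa\langle\|x_k\|^2\rangle\le\tfrac14\big(\alpha\langle q_k\rangle+\mathcal N/\kappa+\mathbb E\|x_n\|^2+(1-\kappa)^n\|x_0\|^2\big).$$
Substitution into (21) yields $\mathbb E\|x_n\|^2\le9(1-\kappa)^n\|x_0\|^2+9\mathcal N/\kappa$, which is (10). ∎

## E Proof of Lemma 3

Since $\alpha\le1/8$, the matrices $G,U,N$ and their inverses have norms bounded by absolute constants. Put
$$\Xi=U^\top G'U-G,\qquad\Omega=G(U'U-I),\qquad h'=\gamma\phi-\phi'.$$
Identity (14) with $d=0$ says that
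$$\Xi=-\alpha\Lambda+\alpha^2(\|\phi\|^2-\alpha t^2)hh^\top-\alpha^2t(h\phi'^\top+\phi'h^\top).$$
Using $\phi h^\top+\phi'h'^\top=-\Lambda$ and $h+h'=-(1-\gamma)(\phi+\phi')$, we also find
$$\Omega=-\alpha\Lambda+\alpha^2\Big[\big(\|\phi\|^2h-t(\phi'-\phi)\big)h^\top+t(1-\gamma)\phi(\phi+\phi')^\top\Big]-\alpha^3t(h'^\top\phi)\phi h^\top.$$
By (4), the matrix in square brackets has quadratic form $O(q)$ at $x$, and its transpose maps $x$ to a vector of norm $O(\sqrt q)$. Moreover, $\|\Lambda x\|\le2\sqrt q$. With $\mathcal E=\alpha^2q+\alpha^4(u^2+w^2)$, it follows that
$$x^\top\Omega x\le-\alpha q+C\mathcal E,\qquad\|\Omega^\top x\|^2+\|\Xi x\|^2\le C\mathcal E.\tag{22}$$
Condition (R) and (4) give
$$\mathcal E\le(\alpha+c_0)\alpha q+2c_0\ell\|x\|^2.\tag{23}$$
Let $S=N^\top N$. Then $(S-I)y=G^{-1/2}\Xi x$, which proves (12).

Next, $N'N=I+G^{-1/2}\Omega G^{-1/2}$ and $N'N'^\top=(N'N)S^{-1}(N'N)^\top$. Put $z=G^{-1/2}\Omega^\top x$, so that $(N'N)^\top y=y+z$. Since $S+S^{-1}-2I=(S-I)S^{-1}(S-I)$,
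$$
\begin{aligned}
y^\top(S+N'N'^\top-2I)y&=y^\top(S+S^{-1}-2I)y+2z^\top S^{-1}y+z^\top S^{-1}z\\
&\le2z^\top y+C\big(\|(S-I)y\|^2+\|z\|^2\big).
\end{aligned}
$$
Here $z^\top y=x^\top\Omega x$, so (22) bounds the right-hand side by $-2\alpha q+C\mathcal E$. Since $\alpha\le(3c_0)^{1/3}$, inequality (23) gives (11) for sufficiently small $c_0$. ∎

## F Proof of Theorem 3

**1) The second-moment operator.** Equip functions $Z:\mathcal S\to\mathbb C^{p\times p}$ with the inner product $(Y,Z)_\pi=\sum_s\pi(s)\operatorname{tr}(Y(s)^*Z(s))$ and its norm $\|\cdot\|_\pi$. Define
$$(\mathcal TZ)(s')=\frac1{\pi(s')}\sum_s\pi(s)P(s,s')\,N(s,s')Z(s)N(s,s')^\top.$$
For the homogeneous recursion $x_{k+1}=(I+\alpha H_k)x_k$, put $y_k=G(s_k)^{1/2}x_k$. Then $Z_k(s)=\mathbb E[y_ky_k^\top\mathbf 1_{s_k=s}]/\pi(s)$ satisfies $Z_{k+1}=\mathcal TZ_k$. We claim that, for all $Z$,
$$|(Z,\mathcal TZ)_\pi|\le(1-c\ell)\|Z\|_\pi^2.\tag{24}$$

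Inside $\mathbb E_\pi$, abbreviate $Z=Z(s)$ and $Z'=Z(s')$. Expanding both matrices in singular vectors and using $2|ab|\le|a|^2+|b|^2$ gives
$$2|\operatorname{tr}(Z'^*NZN^\top)|\le\operatorname{tr}(|Z'|N|Z|N^\top)+\operatorname{tr}(|Z'^*|N|Z^*|N^\top),$$
where $|Z|=(Z^*Z)^{1/2}$. It therefore suffices to prove (24) when each $Z(s)$ is Hermitian positive semidefinite.

**2) Proof of (24).** For such $Z$, the quantity $(Z,\mathcal TZ)_\pi$ is nonnegative, and
$$2(Z,\mathcal TZ)_\pi=\mathbb E_\pi\big[\|NZ\|_F^2+\|Z'N\|_F^2-\|Z'N-NZ\|_F^2\big].$$
Reversibility gives $\mathbb E_\pi\|Z'N\|_F^2=\mathbb E_\pi\operatorname{tr}(ZN'N'^\top Z)$.

The inequalities of Lemma 3 extend to complex vectors, and we apply them to the columns of $Z$. With $Q=G^{-1/2}ZG^{-1/2}$, the corresponding values of $q$ sum to $\operatorname{tr}(G^{1/2}Q\Lambda QG^{1/2})$. This lies between $\frac12\operatorname{tr}(Q\Lambda Q)$ and $\operatorname{tr}(Q\Lambda Q)$. Define
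$$\mathcal D=\alpha\,\mathbb E_\pi\operatorname{tr}(Q\Lambda Q)+\mathbb E_\pi\|Z'N-NZ\|_F^2+c_0\ell\|Z\|_\pi^2.$$
Then (11) yields
$$\|Z\|_\pi^2-(Z,\mathcal TZ)_\pi\ge\mathcal D/4-Cc_0\ell\|Z\|_\pi^2.\tag{25}$$

To bound $\mathcal D$ from below, let $Q'=Q(s')$ and use the identity
$$G'^{1/2}(Q'-UQU^\top)G'^{1/2}=(Z'N-NZ)N^{-1}+NZ(I-N^\top N)N^{-1}.$$
By (12), $\mathbb E_\pi\|Q'-UQU^\top\|_F^2\le C\mathcal D$. Since $hh^\top\preceq\Lambda$, we also have
$$\|UQU^\top-Q\|_F^2\le C\alpha^2\|Qh\|^2\le C\alpha^2\operatorname{tr}(Q\Lambda Q).$$
Thus $\mathbb E_\pi\|Q'-Q\|_F^2\le C\mathcal D$.

The inverse spectral gap of a reversible ergodic chain is at most $1+\tau/\log2$ [20, Thm. 12.5]. With $\bar Q=\mathbb E_\pi Q$, the Poincaré inequality gives $\|Q-\bar Q\|_\pi^2\le C\tau\mathcal D$. Furthermore,
$$2\lambda\|\bar Q\|_F^2\le\mathbb E_\pi\operatorname{tr}(\bar Q\Lambda\bar Q)\le2\mathbb E_\pi\operatorname{tr}(Q\Lambda Q)+8\|Q-\bar Q\|_\pi^2\le C(\alpha^{-1}+\tau)\mathcal D.$$
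As $\lambda\le2$, these bounds imply $\|Z\|_\pi^2\le\|Q\|_\pi^2\le C\mathcal D/\ell$. None of the constants depends on $c_0$, so (25) proves (24) once $c_0$ is small enough.

**3) Powers and noise.** Berger's power inequality [21] states that an operator on a complex Hilbert space with numerical radius at most $a$ satisfies $\|\mathcal T^k\|\le2a^k$. If the homogeneous recursion starts at state $s$, then $\|Z_0\|_\pi\le\|x_0\|^2/\sqrt{\pi(s)}$. Therefore
$$\mathbb E\|x_k\|^2\le2(I,\mathcal T^kZ_0)_\pi\le4K(1-c\ell)^k\|x_0\|^2.$$
Now unroll (6), and apply this bound to each forcing term conditionally on the history at the time it enters. Minkowski's inequality gives
$$(\mathbb E\|x_k\|^2)^{1/2}\le2\sqrt K\Big[(1-c\ell)^{k/2}\|x_0\|+\frac{2\alpha\sigma}{c\ell}\Big].$$
Squaring gives (13). ∎

## G Proof of Theorem 4

Let $\beta_0\le1/2$ be a small absolute constant, and put $\beta=\beta_0\alpha$. We construct features of norm at most $\sqrt2$ and run TD(0) with stepsize $\beta$. Multiplying these features by $\sqrt{\beta_0}$ gives admissible features with the same iterates at stepsize $\alpha$, and multiplies the curvature by $\beta_0$.

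Rewards are zero, so $x_k=\bar\theta(k)$. Let $\mathsf R_\zeta$ denote planar rotation by the angle $\zeta$. The constant $C_*$ is chosen last, and in particular we may assume $\gamma\ge3/4$.

### G.1 Part (a)

**1) Construction.** Let
$$f_0=(1,0)^\top,\qquad f_1=(1-\beta/2,0)^\top,\qquad f_2=(0,1)^\top.$$
A *cell at angle $\zeta$* consists of three consecutive states with features $\mathsf R_\zeta f_0,\mathsf R_\zeta f_1,\mathsf R_\zeta f_2$. Fix an integer $n\ge1$ and a small absolute constant $c_2$, and set $\eta=\min\{c_2\beta^2,1/n\}$.

The chain runs independent excursions whose lengths $L$ are uniform on $\{9n+1,\dots,18n\}$. Its state records $L$ and the position within the excursion. An excursion consists of $L\bmod3$ idle states with feature $f_0$, followed by $\lfloor L/3\rfloor\ge3n$ cells. Cell $i=0,1,\dots$ has angle $\eta\max\{0,n-|i-n|\}$.

Successive angles differ by at most $\eta$, and each excursion starts and ends at angle zero. The chain is irreducible. It is aperiodic because consecutive values of $L$ occur.

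**2) Mixing.** Put $m=9n$. The sum of four independent excursion lengths assigns probability at least $c/m$ to each integer within $3m/2$ of its mean. Indeed, its law is symmetric and unimodal, and these integers are at least $m/4$ from the ends of its support. Each therefore has at least $cm^3$ representations.

From any state, the next excursion begins after a deterministic delay of at most $2m$. For any two initial states, the times at which the following four excursions are completed thus have laws with overlap at least $c$. The two chains can consequently be coupled by time $10m$ with probability at least $c$. Iterating gives $\tau\le C_2n$ for an absolute constant $C_2$. We choose $n=\lfloor\tau_0/C_2\rfloor$.

**3) Curvature.** Fix $x$. In a cell at angle $\zeta$, let $\xi=\mathsf R_{-\zeta}x$. The first two transitions have
$$|\delta_0|\ge\tfrac\beta2|\xi_1|,\qquad\delta_1=g^\top\xi,\qquad\text{where }g=(-1+\beta/2,\gamma)^\top.$$
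Hence $\delta_0^2+\delta_1^2\ge c\beta^2\|x\|^2$ in every cell.

Every excursion has at least $n$ cells at angle zero and at least $n$ cells at angles $\zeta\in[\eta n/2,\eta n]$. For a pair of cells, one of each kind, the values of $\delta_1^2$ sum to
$$(g^\top x)^2+((\mathsf R_\zeta g)^\top x)^2\ge(1-\cos\zeta)\|g\|^2\|x\|^2\ge c(\eta n)^2\|x\|^2.$$
A stationary expectation equals the expected sum over one excursion divided by $\mathbb EL\le18n$. Since $q\ge\delta^2$, we obtain
$$\lambda\ge c\beta_0(\beta^2+\eta^2n^2)\ge c'\min\{1,\alpha^2(1+\alpha^2\tau_0^2)\},$$
where $c'$ depends only on $\beta_0,c_2,C_2$. The hypotheses make this at least $c'C_*\lambda_0$, which exceeds $\lambda_0$ for large $C_*$.

**4) Growth.** Let $\xi$ be the iterate at the start of a cell, in that cell's coordinates. First suppose that $\gamma=1$ and that the next cell has the same angle. Put $\beta_1=\beta(1-\beta/2)$ and $z=\xi_1-\xi_2$. The three updates give
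$$\xi_1'=(1+g_0)\xi_1-\beta_1z,\qquad\xi_2'=\xi_2+\beta(\xi_1'-\xi_2),$$
where
$$g_0=(1-\beta^2/2)\big(1-\beta(1-\beta/2)^2\big)+\beta_1-1=\beta^3/4+O(\beta^4).$$
Set $a=\beta(1-\beta_1)/\beta_1=1+O(\beta)$ and $y=a\xi_1+\xi_2$. Then
$$y'=y+(a+\beta)g_0\xi_1,\qquad z'=(1-\beta)\big((1-\beta_1)z+g_0\xi_1\big).$$
Consider the cone $\{y>0,\ |z|\le\beta y\}$. In it, both coordinates of $\xi$ and of $\xi'$ equal $(1/2+O(\beta))y$.

The actual dynamics differ from this calculation in three ways.

- The discount and at most two idle steps perturb the result by $O(\beta(1-\gamma))y$.
- A change of angle $\vartheta$, with $|\vartheta|\le\eta$, perturbs the third update by $O(\beta\eta)y$.
- Passing to the next cell's coordinates adds $\vartheta(\xi_2',-\xi_1')^\top+O(\eta^2)y$. This changes $z$ by $O(\eta)y$. It changes $y$ by only $O(\beta\eta)y$, because $a\xi_2'-\xi_1'=O(\beta)y$.

At the start of the next cell, therefore,
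$$y^+\ge\big[1+\beta^3/8-C(\beta^4+\beta\eta+\beta(1-\gamma))\big]y,$$
$$|z^+|\le\big[\beta-\beta^2+C(\beta^3+\eta+\beta(1-\gamma))\big]y,$$
with $C$ independent of $\beta_0$ and $c_2$. Choose $\beta_0$ and $c_2$ small, and then choose $C_*$ large enough that $1-\gamma\le c_2\beta^2$. We obtain
$$y^+\ge(1+\beta^3/16)y,\qquad|z^+|\le\beta y^+.$$
The cone is thus invariant on every sample path, and a new cell begins at least once every five steps. Starting a cell with $\xi=(1,1)^\top$ gives exponential growth. ∎

### G.2 Part (b)

**1) Construction.** Let $c_3$ be a small absolute constant. Choose an odd multiple $n\ge9$ of three such that $\eta=2\pi/n\in[c_3\beta^2/2,c_3\beta^2]$. Take simple random walk on $\mathbb Z_n$. It is reversible and ergodic. Its eigenvalues are $\cos(2\pi j/n)$, and the standard Fourier bound gives $\tau\le Cn^2$. Since $n^2$ is of order $\alpha^{-4}$, we have $\tau\le\tau_0$ for large $C_*$.

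Let $i(s)\in\{-1,0,1\}$ be the residue of $s$ modulo three. Define
$$f_i=(1,i)^\top,\qquad\phi(s)=\mathsf R_{\eta s}f_{i(s)}.$$
The transitions $s\to s+1$ with $i(s)=0$ have total stationary probability $1/6$. Their vectors $h$ are $n/3\ge3$ equally spaced rotations of $\gamma\mathsf R_\eta f_1-f_0$, which has norm at least $1/2$. Hence $\mathbb E_\pi hh^\top\succeq cI$, and $\lambda\ge c\beta_0$.

**2) Reduction to a determinant.** Put $m_k(i)=\mathbb E[\mathsf R_{-\eta s_k}x_k\mathbf 1_{i(s_k)=i}]$. Then $m_{k+1}=Am_k$ for a $6\times6$ matrix $A$ with zero diagonal blocks and
$$A_{ji}=\tfrac12\mathsf R_{-\varsigma\eta}\big[I+\beta f_i(\gamma\mathsf R_{\varsigma\eta}f_j-f_i)^\top\big],\qquad j\ne i.\tag{26}$$
Here $\varsigma\in\{-1,1\}$ is congruent to $j-i$ modulo three.

Regard $F(\beta,\eta,\gamma)=\det(I-A)$ as a smooth function of three real variables. If $F<0$, then $A$ has a real eigenvalue greater than one. Deterministic initial conditions give vectors $m_0$ that span $\mathbb R^6$, so $\|m_k\|$ grows exponentially for one of them. Since $\|m_k\|\le\mathbb E\|x_k\|$, it suffices to show that $F<0$.

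**3) The first derivative in $\eta$.** At $\eta=0$ and $\gamma=1$, list the three first coordinates before the three second coordinates. Then
$$A=\begin{pmatrix}P_3&\beta B\\0&T\end{pmatrix}.$$
The three blocks have zero diagonals, and for $j\ne i$,
$$(P_3)_{ji}=\tfrac12,\qquad B_{ji}=\tfrac12(j-i),\qquad T_{ji}=\tfrac12\big(1+\beta i(j-i)\big).$$
With $v=(-1,0,1)^\top$, direct calculation gives
$$\mathbf 1^\top B=-\tfrac32v^\top,\qquad v^\top T=(\beta-\tfrac12)v^\top,\qquad\det(I-T)=\tfrac{3\beta}2(\tfrac32-\beta).$$
The eigenvalues of $I-P_3$ are $0,3/2,3/2$. Thus, for small $\beta>0$, the eigenvalue one of $A$ is simple. Its right and left eigenvectors are
$$\mathbf r=(\mathbf 1;0),\qquad\mathbf l=\Big(\mathbf 1;-\frac{3\beta}{3-2\beta}v\Big),\qquad\mathbf l^\top\mathbf r=3.$$
Differentiating (26) at this point gives
$$(\partial_\eta A_{ji})(1,0)^\top=-\frac\varsigma2(\beta j,\ 1+\beta ij)^\top.$$
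Summing over $i\ne j$ yields $(\partial_\eta A)\mathbf r=(0;-\beta v/2)$. The derivative of the simple eigenvalue is therefore $\mathbf l^\top(\partial_\eta A)\mathbf r/3=\beta^2/(3-2\beta)$. Multiplying its negative by the other eigenvalues of $I-A$, we get
$$F(\beta,0,1)=0,\qquad\partial_\eta F(\beta,0,1)=-\frac{\beta^2}{3-2\beta}\cdot\frac94\cdot\frac{3\beta}2\Big(\frac32-\beta\Big)=-\frac{27}{16}\beta^3.$$

**4) The remainder.** At $\beta=0$, the eigenvalues of $A$ are $\cos(2\pi j/3\pm\eta)$ for $j=0,1,2$. Thus $F(0,\eta,1)=O(\eta^4)$, and smoothness gives $\partial_\eta^2F(\beta,0,1)=O(\beta)$.

At $\beta=\eta=0$, the matrix $I-A$ has a two-dimensional kernel, so its adjugate vanishes. The adjugate is therefore $O(\beta+\eta)$, uniformly in $\gamma\in[0,1]$. Since $\partial_\gamma A=O(\beta)$, Jacobi's formula gives $\partial_\gamma F=O(\beta^2)$ for $0\le\eta\le\beta$.

Taylor's theorem now yields
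$$F(\beta,\eta,\gamma)\le-\frac{27}{16}\beta^3\eta+C\big(\beta\eta^2+\eta^3+\beta^2(1-\gamma)\big),$$
with $C$ independent of $c_3$. For small $c_3$, the right-hand side is at most $-c_3\beta^5/2+C\beta^2(1-\gamma)$. This is negative when $\alpha^3\ge C_*(1-\gamma)$ and $C_*$ is large enough. ∎
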